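# Inverse Reinforcement Learning beyond the Best Demonstrator's Guarantee: How Many Demonstrators Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feasible-reward-set approach to inverse reinforcement learning (IRL), each of $K$ demonstrators comes with an upper bound on its suboptimality. Copying the demonstrator with the smallest bound $\epsilon$ guarantees regret $\epsilon$. We ask how much better a guarantee the whole group can support. With equal bounds, the best guarantee is $\epsilon/(1+\rho)$ up to a normalization term of order $\epsilon^2$, where $\rho$ is the scale of the largest reflected copy of the occupancy polytope inside the demonstrators' convex hull. Let $n=|S|(|A|-1)$. The gain $\rho$ is zero for $K\le n$. Once $K$ exceeds a constant multiple of $n$, the largest possible gain has order $\min\{1,\sqrt{\log(K/n)/n}\}$ in every environment of bounded coverability. Whatever the coverability, a constant gain requires exponentially many demonstrators. For episodic environments we also determine, up to horizon and logarithmic factors, how far the coverability $\kappa$ can move this rate: the extreme factors are $\kappa^{-1/2}$ and $\kappa^{1/4}$.

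## 1 Introduction

Demonstrations rarely determine a reward, so a natural target for IRL is the set of all rewards compatible with them [2, 3]. Kim, Deshmukh, Vlassis and Zhang [1] recently studied this set when no demonstrator is optimal. Each demonstrator has a declared suboptimality level, and a reward is feasible if it respects every declaration. They show that additional demonstrators shrink the set, give a coverage condition for approximate recovery, and show by compactness that finitely many demonstrators suffice to meet it.

A smaller reward set need not support a better decision. The learner can always copy the demonstrator with the smallest level $\epsilon$, and the other demonstrators improve the worst case only if they certify a policy with smaller regret. Sometimes they do. If two $\epsilon$-suboptimal demonstrators play different arms of a two-armed bandit, the even mixture is $\epsilon/2$-suboptimal. This leads to our question: *how much can $K$ demonstrators improve on the guarantee of the best one?*

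We reduce the question to a containment problem for polytopes (Theorem 3.2). We then prove upper and lower bounds that hold in each individual environment and match when coverability is bounded (Theorem 3.4). The improvement grows only as the square root of $\log K$. Finally, we show that the dynamics can make a group either more or less useful, and we identify both extreme exponents for short horizons (Theorem 3.8 and Proposition 4.1).

**Related work.** The closest work is [1], which does not quantify the effect of the number of demonstrators. Poiani et al. [4] study suboptimal demonstrators alongside an optimal one, so that $\epsilon=0$. Our criterion is minimax regret [5], which Lazzati and Metelli [6] formulate for general feasible reward sets. Methods that outperform their demonstrators use further information, such as signs of reward weights [7], rankings [8], or reward feedback [9]. Our coverability parameter is a variant of those in [10, 11].

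Our general upper bound adapts a volume argument mentioned by Barvinok [12], who credits it to Rudelson. The lower bound needs a new approximation result for sections of the cube (Lemma 3.5). The full cube is treated in [14]. For general symmetric bodies, Barvinok [13] obtains approximation ratio $O(\sqrt{n/k})$ with $8\binom{n+k}{k}$ vertices. For symmetric polytopes with $O(n)$ facets, our lemma needs only $ne^{O(k)}$. Its proof combines the $\varepsilon$-net method, as used by Naszódi [15], with a correlation argument in the style of Šidák's lemma [16]. Densities that vanish smoothly at the boundary of a convex body, as ours does, are also used in recent discrepancy theory [17].

**Organization of the paper.** Section 2 fixes the setting. Section 3 states the general results, and Section 4 analyzes explicit environments. The proofs are in the appendices.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$, $\Delta(\cdot)$ for a probability simplex, and $\operatorname{conv}$ for the convex hull. Quotients and inequalities of vectors are coordinatewise, and $\circ$ is the coordinatewise product. The letters $c,C$ denote positive absolute constants that may change between occurrences.

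### 2.1 Discounted Markov decision processes (MDPs) and occupancy measures

Fix a finite reward-free MDP $\mathcal M=(S,A,P,\mu_0,\gamma)$ with $|A|\ge2$ and $\gamma\in(0,1)$, in which every state is reachable. Put $N=|S||A|$ and $n=N-|S|$, so that $N\le2n$. With $M(s',(s,a))=\mathbf 1\{s'=s\}-\gamma P(s'|s,a)$, the normalized occupancy measures form the polytope
$$\Phi=\{d\in\mathbb R^N_+ : Md=(1-\gamma)\mu_0\}.$$
Its vertices come from deterministic policies [18]. The uniform policy has a strictly positive occupancy $d_0$, and $M$ has full row rank, so $\dim\Phi=n$. We write $d(s)=\sum_a d(s,a)$ and
$$\operatorname{SubOpt}(r,d)=\max_{\tilde d\in\Phi}r^\top(\tilde d-d).$$

Define the *coverability* $\kappa$ by
$$1+\kappa=\min_{x\in\Phi,\ x>0}\ \max_{d\in\Phi}\|d/x\|_\infty .$$
We have $\kappa\ge|A|-1\ge1$. Indeed, for a minimizer $x$, the policy that always plays $a$ gives $1\le(1+\kappa)\sum_sx(s,a)$, and we sum over $a$.

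### 2.2 IRL from multiple suboptimal demonstrators

A dataset is $\mathcal D=\{(d^k,\epsilon^k)\}_{k=1}^K$, with $d^k\in\Phi$ and $\epsilon^k>0$. Its feasible reward set [1] is
$$\mathcal R(\mathcal D)=\{r\in\Delta(S\times A):\operatorname{SubOpt}(r,d^k)\le\epsilon^k\ \ \forall k\in[K]\}.$$
The smallest regret that the dataset certifies for any policy is
$$V(\mathcal D)=\min_{x\in\Phi}\ \max_{r\in\mathcal R(\mathcal D)}\operatorname{SubOpt}(r,x).$$
Throughout, $\epsilon=\min_k\epsilon^k$ and $Q=\operatorname{conv}\{d^1,\dots,d^K\}$. Copying a demonstrator shows that $V(\mathcal D)\le\epsilon$.

## 3 The gain from multiple suboptimal demonstrators

### 3.1 Geometric characterization

**Reflected copies of the occupancy polytope.** The following quantity governs the improvement over $\epsilon$.

**Definition 3.1 (Gain).** The gain $\rho(Q)$ is the largest $\rho\ge0$ for which some center $x\in\Phi$ satisfies
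$$x-\rho(\Phi-x)\subseteq Q. \tag{1}$$
Let $\rho_K$ be the largest gain over all choices of $K$ demonstrators in $\mathcal M$.

**Theorem 3.2.** Let $C_{\mathcal M}=N/\min_{s,a}d_0(s,a)$. Every dataset satisfies
$$V(\mathcal D)\ \ge\ \frac{\epsilon}{1+\rho(Q)+C_{\mathcal M}\,\epsilon}.$$
If all declared levels equal $\epsilon$, then $V(\mathcal D)\le\epsilon/(1+\rho(Q))$, and the center in (1) achieves this bound.

See Appendix A. The term $C_{\mathcal M}\epsilon$ accounts for the simplex normalization, which bounds regret even without demonstrations. If rewards are normalized to total mass $W$, the term becomes $C_{\mathcal M}\epsilon/W$. For rewards of unrestricted scale, the value with equal levels is therefore exactly $\epsilon/(1+\rho(Q))$.

The center lies in $Q$, so it is a mixture of the demonstrators. What improves is the worst-case guarantee. The true return of this mixture need not exceed that of the best demonstrator.

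**Small and unlimited groups.** The two ends of the range follow from classical convexity arguments (Appendix B).

**Proposition 3.3.** In every MDP, $\rho_K=0$ for $K\le n$, and $\rho_{n+1}=1/n$. Moreover, $\rho_K\le1/\kappa$ for all $K$, with equality for $K\ge|A|^{|S|}$.

### 3.2 Dependence on the number of demonstrators

**Matching bounds.** Our main result describes the growth between these two ends.

**Theorem 3.4.** There is an absolute constant $C_0$ such that, in every MDP,
$$\rho_K\le\min\left\{\frac1\kappa,\ C\sqrt{\frac{\kappa\log(1+K/n)}{n}}\right\}\qquad\text{for all }K,$$
$$\rho_K\ge c\,\min\left\{\frac1\kappa,\ \sqrt{\frac{\log(K/n)}{\kappa\, n}}\right\}\qquad\text{for }K\ge C_0n .$$

See Appendix D. For bounded $\kappa$, the theorem gives
$$\rho_K=\Theta\Big(\min\Big\{1,\sqrt{\log(K/n)/n}\Big\}\Big)\qquad(K\ge C_0n),$$
with no further dependence on the transitions or the discount factor. The demonstrators for the lower bound come from the next lemma, proved in Appendix C.

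**Lemma 3.5 (Sections of the cube).** Let $E\subseteq\mathbb R^N$ be any subspace of dimension $n\ge1$, with $N$ arbitrary, and let $K\ge C_0n$. There are $K$ points of $E\cap[-1,1]^N$ whose convex hull contains
$$\Big\{y\in E:\ \|y\|_\infty\le\tfrac14,\ \ \|y\|_2\le\tfrac18\sqrt{\log(K/n)}\Big\}.$$

**Exponentially many demonstrators are necessary.** Multiplying the first upper bound in Theorem 3.4 by the square of the second eliminates $\kappa$. Together with Theorem 3.2, this gives the following.

**Corollary 3.6.** In every MDP, $\rho_K\le C(\log(1+K/n)/n)^{1/3}$. Consequently, if $C_{\mathcal M}\epsilon\le t$ and $V(\mathcal D)\le\epsilon/(1+2t)$, then
$$K\ge n\big(e^{ct^3n}-1\big).$$

Conversely, $|A|^{|S|}\le2^n$ demonstrators achieve every attainable gain. A fixed attainable gain thus requires $e^{\Theta(n)}$ demonstrators.

**Remark 3.7 (Recovery guarantees).** The recovery gap of [1] is $\max_{r\in\mathcal R(\mathcal D)}\operatorname{SubOpt}(r,d_e^\star)$, where $d_e^\star$ is the ground-truth optimal occupancy. It is at least $V(\mathcal D)$. Hence any accuracy $\delta$ delivered by their coverage theorem satisfies $\delta\ge(1-o(1))\epsilon$ whenever $K=e^{o(n)}$ and $C_{\mathcal M}\epsilon=o(1)$. In this regime, coverage cannot substitute for a small declared level.

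### 3.3 Dependence on the dynamics

**Episodic environments.** Theorem 3.4 allows the dynamics to change the rate by a factor between $\kappa^{-1/2}$ and $\kappa^{1/2}$. For short horizons the upper exponent can be halved.

Call an MDP *episodic with $H$ layers* if $S$ is a disjoint union $S_1\cup\dots\cup S_H$ such that $\mu_0$ is supported on $S_1$, every transition from $S_t$ goes to $S_{t+1}$ for $t<H$, and each state of $S_H$ is absorbing.

**Theorem 3.8.** In every episodic MDP with $H$ layers, and for all $K\ge2$,
$$\rho_K\le C(\kappa H)^{1/4}\sqrt{\frac{\log K}{n}} .$$
In particular, $\rho_K\le CH^{1/5}\big((\log K)/n\big)^{2/5}$ for every value of $\kappa$.

The proof in Appendix E plays two obstructions against each other. If no policy can concentrate its occupancy, the demonstrators' hull has small volume. If some policy can, its possible actions on the states where it concentrates give many alternatives that the demonstrators must rule out.

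**Limitations.** The constant $C_{\mathcal M}$ is at least $N^2$, so under the simplex normalization our general lower bounds on $V$ concern small $\epsilon$. Proposition 4.2 removes this restriction for uniform contextual bandits. We do not determine the order of $\rho_K$ for $n+1<K<C_0n$. For unrestricted horizons, the best upper exponent of $\kappa$ remains open between $1/4$ and $1/2$. All results concern exact occupancies and the worst case over the feasible set, rather than a reward selected using additional assumptions.

## 4 Examples

### 4.1 Routing to rooms

Both exponents $-1/2$ and $1/4$ occur. In the following environments the agent is routed to a "room", which is a set of absorbing states, and then makes one binary decision.

**Proposition 4.1.** Let $h\ge8$ be a power of two. For each of the two bounds below, there are episodic MDPs with $|A|=2$, $H=1+\log_2h$, $h-1\le\kappa\le2h-1$ and arbitrarily large $n$ that satisfy it at $K=n^2$:
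$$\text{(a)}\quad\rho_K\le C\kappa^{-1/2}\sqrt{\frac{\log n}{n}},\qquad\qquad\text{(b)}\quad\rho_K\ge c\Big(\frac{\kappa}{\log\kappa}\Big)^{1/4}\sqrt{\frac{\log n}{n}} .$$

See Appendix F. Part (a) matches the lower bound of Theorem 3.4 up to a constant. Part (b) matches Theorem 3.8 up to a factor $O(\sqrt{\log\kappa})$.

### 4.2 Contextual bandits

Suppose that every state is absorbing and $\mu_0$ is uniform. The normalization alone bounds every policy's regret by $1/|S|$. The next result, proved in Appendix G, covers all levels up to half of that value.

**Proposition 4.2.** In this environment, every dataset with $\epsilon\le1/(2|S|)$ satisfies
$$V(\mathcal D)\ge\epsilon\Big(1-4\sqrt{2\log(4K)/N}\Big).$$

## 5 Conclusion

Declared suboptimality levels can certify a better guarantee than any one demonstrator's, but the improvement grows very slowly. The gain first becomes positive at $n+1$ demonstrators, follows the rate $\sqrt{\log(K/n)/n}$ under bounded coverability, and reaches a constant only for exponentially large groups. In large tabular problems, substantially stronger guarantees must therefore come from further information, such as comparisons between demonstrators or structure in the reward.

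## A Proof of Theorem 3.2

**Upper bound.** Suppose all levels equal $\epsilon$, and let $x,\rho$ satisfy (1). Fix $r\in\mathcal R(\mathcal D)$ and an occupancy $d$ that is optimal for $r$. The function $\operatorname{SubOpt}(r,\cdot)$ is affine and at most $\epsilon$ on $Q$. Hence
$$(1+\rho)\operatorname{SubOpt}(r,x)=\operatorname{SubOpt}\big(r,(1+\rho)x-\rho d\big)\le\epsilon .$$

**Lower bound.** Let $x$ attain $V=V(\mathcal D)$, and take any $r\in\mathbb R^N$. If $v^\star$ is its optimal value function, the Bellman slack $l=M^\top v^\star-r$ is nonnegative and satisfies $l^\top d=\operatorname{SubOpt}(r,d)$ on $\Phi$. For $l\ne0$, set
$$t=\max\Big\{\max_k\frac{l^\top d^k}{\epsilon},\ N\|l\|_\infty\Big\},\qquad r'=\frac{1+\|l\|_1/t}{N}\,\mathbf 1-\frac lt .$$
Then $r'\in\Delta(S\times A)$ and $\operatorname{SubOpt}(r',d)=l^\top d/t$. Thus $r'\in\mathcal R(\mathcal D)$, and $l^\top x\le Vt$. Some $r$ has $l^\top x>0$, so $V>0$.

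Put $\beta=\epsilon/V$ and $\eta=C_{\mathcal M}\epsilon$. Since $N\|l\|_\infty\le C_{\mathcal M}\,l^\top d_0$, we obtain
$$\beta\operatorname{SubOpt}(r,x)\le\max_k\operatorname{SubOpt}(r,d^k)+\eta\operatorname{SubOpt}(r,d_0)\qquad\forall r\in\mathbb R^N,$$
the case $l=0$ being trivial.

We must show that $\rho':=\beta-1-\eta$ is at most $\rho(Q)$, and we may assume $\rho'>0$. Rearranging the last display gives
$$\min_k r^\top d^k\le r^\top(\beta x-\eta d_0-\rho'd)\qquad\forall r\in\mathbb R^N,\ d\in\Phi .$$
By separation, $\beta x-\eta d_0-\rho'\Phi\subseteq Q$. Define $x'=(\beta x-\eta d_0)/(1+\rho')$. The inclusion expresses $x'$ as a convex combination of a point of $Q$ and a point of $\Phi$, so $x'\in\Phi$. It also states that $x',\rho'$ satisfy (1). ∎

## B Proof of Proposition 3.3

If $K\le n$, then $\dim Q<n$, so (1) forces $\rho=0$.

If $K=n+1$ and (1) holds with $\rho>0$, then $Q$ is a simplex. Let $\lambda_k$ be its barycentric coordinates. Reflecting $d^k$ gives $(1+\rho)\lambda_k(x)\ge\rho$, and summing over $k$ gives $\rho\le1/n$.

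For the converse we use the maximal-simplex argument of [19]. Let $Q\subseteq\Phi$ be a simplex of maximum volume, with centroid $x$. Then $\lambda_k\le1$ on $\Phi$, since otherwise replacing the $k$th vertex would increase the volume. Therefore $\lambda_k(x-(d-x)/n)=(1-\lambda_k(d))/n\ge0$ for all $d\in\Phi$.

Finally, for $\rho>0$, the inclusion $x-\rho(\Phi-x)\subseteq\Phi$ holds exactly when $d\le(1+1/\rho)x$ for all $d\in\Phi$. Thus $\rho(\Phi)=1/\kappa$; in geometric terms, $\kappa$ is the Minkowski asymmetry of $\Phi$. The $|A|^{|S|}$ deterministic policies give $Q=\Phi$. ∎

## C Proof of Lemma 3.5

We use two standard results.

- Marginals of log-concave functions are log-concave [20].
- There is an absolute constant $C_1\ge1$ with the following property. For every probability measure on $\mathbb R^n$ and every $0<\delta\le1/4$, some set of at most $C_1n/\delta^2$ points of its support meets every closed halfspace of measure at least $\delta$. This is a weak form of the $\varepsilon$-net theorem [21].

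**A density on the section.** Let $B=E\cap[-1,1]^N$. Let $\varphi(t)=\cos(\pi t/2)$ on $[-1,1]$ and $\varphi=0$ elsewhere. For $|a|\le1/4$, define
$$p_a(t)=\varphi(t-a)\varphi(t+a)=\big(\varphi(t)^2-\sin^2(\pi a/2)\big)_+ .$$
Each $p_a$ is even and log-concave. The function $p_0$ is a probability density, and $p_a/p_0$ is nonincreasing in $|t|$ on $(-1,1)$. Also,
$$\int p_a\ge1-2\sin^2(\pi a/2)\ge1-5a^2\ge e^{-7a^2}.$$
For a vector $a\in[-\frac14,\frac14]^N$, put $F(a)=\int_E\prod_ip_{a_i}(w_i)\,dw$. Let $\nu$ be the probability measure on $B$ with density $f(w)=\prod_ip_0(w_i)/F(0)$.

**Changing one factor at a time.** Fix a coordinate $i$ that does not vanish identically on $E$. Let $a'$ be $a$ with its $i$th entry replaced by zero. Let $g$ be the marginal of $\mathbf 1_B(w)\prod_{j\ne i}p_{a_j}(w_j)$ under the map $w\mapsto w_i$ on $E$. It is even and log-concave, hence nonincreasing in $|t|$.

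Two nonincreasing functions of $|t|$ are nonnegatively correlated under $p_0$. Applying this to $g$ and $p_{a_i}/p_0$ gives
$$F(a)=\int p_{a_i}\,g\ \ge\ \Big(\int p_{a_i}\Big)\Big(\int p_0\,g\Big)\ \ge\ e^{-7a_i^2}F(a').$$
For $y\in E$ with $\|y\|_\infty\le1/4$, iterating over the nonzero coordinates of $y$ yields $F(y)\ge e^{-7\|y\|_2^2}F(0)$.

**Halfspaces containing $y$.** Let $\theta\in E\setminus\{0\}$. By evenness of $f$ and the Cauchy–Schwarz inequality,
$$\frac{F(y)}{F(0)}=2\int_{\theta^\top w\ge0}\sqrt{f(w-y)f(w+y)}\,dw\le2\,\nu\{w:\theta^\top w\ge\theta^\top y\}^{1/2}.$$
Hence every closed halfspace of $E$ containing $y$ has measure at least $\frac14e^{-14\|y\|_2^2}$.

**Choosing the points.** Set $C_0=(16C_1)^2$ and $\delta=\sqrt{C_1n/K}$. For $K\ge C_0n$ we have $\delta\le\frac14(n/K)^{1/4}$. If $y$ belongs to the set in the lemma, then $14\|y\|_2^2\le\frac14\log(K/n)$, so every closed halfspace containing $y$ has measure at least $\delta$. Some $K$ points of $B$ meet all halfspaces of that measure. By separation, their convex hull contains every such $y$. ∎

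## D Proof of Theorem 3.4

**Rescaling the polytope.** Let $x^{\rm c}$ attain the minimum defining $\kappa$. Let $x^{\rm a}$ be the analytic center of $\Phi$, that is, the maximizer of $\sum_i\log x_i$. Its first-order condition reads $\sum_id_i/x^{\rm a}_i=N$ for all $d\in\Phi$. For an arbitrary $x\in\Phi$, put
$$z=\tfrac13(x+x^{\rm c}+x^{\rm a}),\qquad R=\max_{d\in\Phi}\|d/z\|_2 .$$
The freedom to choose $x$ is used in Appendix E. For all $d\in\Phi$,
$$d/z\le3(1+\kappa)\le6\kappa,\qquad\|d/z\|_1\le3N,\qquad N\le R^2\le36\kappa n. \tag{2}$$

The map $d\mapsto d/z-\mathbf 1$ sends $\Phi$ onto $Y=\{y\in E:y\ge-\mathbf 1\}$, where $E=\{y:M(z\circ y)=0\}$ has dimension $n$. In particular, $Y$ contains $B=E\cap[-1,1]^N$. Every $y\in Y$ satisfies
$$\|y\|_\infty\le6\kappa,\qquad\|y\|_2^2\le R^2+N\le\min\{2R^2,\ 38\kappa n\}. \tag{3}$$

**Upper bound.** By Proposition 3.3, it suffices to prove the second bound for $K>n$. Vaaler's theorem [22] states that $\operatorname{vol}_n(B)\ge2^n$. The Carl–Pajor–Gluskin inequality [23, 24] states that the convex hull of $K\ge n$ points in the unit ball of $\mathbb R^n$ has $\operatorname{vol}_n^{1/n}\le C\sqrt{\log(1+K/n)}/n$.

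By (1), the image of $Q$ contains a translate of $-\rho(Q)Y$. Comparing volumes and using (3),
$$\rho(Q)\le\frac{CR\sqrt{\log(1+K/n)}}{n}. \tag{4}$$
Now substitute $R\le6\sqrt{\kappa n}$.

**Lower bound.** The $K$ points of Lemma 3.5 lie in $B\subseteq Y$, so they correspond to occupancy measures. By (3), their hull contains $-\rho Y$ for
$$\rho=\min\Big\{\frac1{24\kappa},\ \frac1{50}\sqrt{\frac{\log(K/n)}{\kappa n}}\Big\}.$$
This is (1) with center $z$. ∎

## E Proof of Theorem 3.8

Let $x,\rho$ satisfy (1), so that $\rho\le1/\kappa\le1$. Applying a linear functional to (1) gives
$$\rho\,r^\top d\le(1+\rho)\,r^\top x+\max_k(-r^\top d^k)\qquad\forall r\in\mathbb R^N,\ d\in\Phi. \tag{5}$$

Define $z$ and $R$ as in Appendix D, using this center $x$, and let $\bar d$ attain $R$. For each state $s$, let $a_s$ minimize $z(s,\cdot)$, and put $\zeta_s=z(s,a_s)$. Then $R^2\le\sum_s\bar d(s)^2/\zeta_s^2$. Some layer $S_t$ therefore satisfies
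$$U:=\sum_{s\in S_t}\bar d(s)^2/\zeta_s^2\ \ge\ R^2/H .$$

For $s\in S_t$, let $w_s=\bar d(s)/\zeta_s^2$, and let the $\xi_s$ be independent uniform signs. Given $\tau>0$, define a random reward by
$$r(s,a_s)=\xi_sw_s+3\tau\kappa\,\zeta_sw_s^2\qquad(s\in S_t),$$
and $r=0$ elsewhere. We bound the three terms of (5) in expectation. All sums below run over $S_t$.

*The demonstrators.* By (2), $d^k(s,a_s)\le6\kappa\zeta_s$. Using $\cosh u\le e^{u^2/2}$,
$$\mathbb E\,e^{-\tau r^\top d^k}\le\exp\Big(\sum_s\tau^2w_s^2\,d^k(s,a_s)\big(\tfrac12d^k(s,a_s)-3\kappa\zeta_s\big)\Big)\le1 .$$
Summing over $k$ and applying Jensen's inequality gives $\mathbb E\max_k(-r^\top d^k)\le(\log K)/\tau$.

*The center.* Since $x(s,a_s)\le3\zeta_s$, we have $\mathbb E\,r^\top x\le9\tau\kappa\sum_s\zeta_s^2w_s^2=9\tau\kappa U$.

*A competing policy.* Let $d^\xi$ follow the policy of $\bar d$ before layer $t$. At $s\in S_t$, let it play $a_s$ if $\xi_s=1$ and another action otherwise. State occupancies in a layer depend only on earlier decisions, so $d^\xi(s)=\bar d(s)$ on $S_t$. Hence $\mathbb E\,r^\top d^\xi\ge\frac12\sum_s\bar d(s)w_s=U/2$.

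Now (5) gives $\rho U/2\le18\tau\kappa U+(\log K)/\tau$. Optimizing over $\tau$,
$$\rho\le17\sqrt{\frac{\kappa\log K}{U}}\le\frac{17\sqrt{\kappa H\log K}}{R}.$$
Multiplying this by (4), and using $\log(1+K/n)\le2\log K$, yields $\rho^2\le C\sqrt{\kappa H}\,(\log K)/n$. This is the first claim. The second follows from $\kappa\rho\le1$. ∎

## F Proof of Proposition 4.1

The two actions are $+$ and $-$. A *room* consists of $m$ absorbing states, and an agent entering it lands on a uniformly random one. A binary tree of depth $\log_2h$ implements a choice among $h$ options, and stationary policies realize every distribution on these options.

In both constructions, a trajectory passes through one such tree and then enters a room. Every occupancy is at most $2h\,d_0$, so $1+\kappa\le2h$. Any policy gives some option probability at most $1/h$, so $1+\kappa\ge h$. We fix $h$ and let $m$ be large.

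### F.1 Part (a)

Use one tree whose options lead to $h$ different rooms. Then $n=h-1+hm\le2hm$.

Let $x,\rho$ satisfy (1), and choose a room that $x$ enters with probability at most $1/h$. Put $\delta=\sqrt{2\log(4K)/m}$. For signs $\xi_s$, set $r(s,\pm)=\gamma^{1-H}(\delta\pm\xi_s)$ on this room and $r=0$ elsewhere. A policy $\pi$ that enters the room with probability $p$ has
$$r^\top d^\pi=p\,(\delta+Z_\pi),\qquad Z_\pi=\frac1m\sum_s\xi_s\big(\pi(+|s)-\pi(-|s)\big).$$

For independent uniform signs, Hoeffding's inequality bounds each of $\Pr(Z_\pi>\delta)$ and $\Pr(Z_\pi<-\delta)$ by $1/(4K)$. Some choice of signs therefore gives $r^\top d^k\ge0$ for all $k$, together with $r^\top x\le2\delta/h$. Entering the room and following the signs gives $r^\top d\ge1$. By (5),
$$\rho\le4\delta/h\le8\sqrt{\log(4K)/(hn)} .$$
Taking $K=n^2$ proves (a).

### F.2 Part (b)

**The environment.** Let $b=\lceil\sqrt{h\log h}\,\rceil$, $J=h^4$ and $q=1/(hb)$. Then $4\le b\le h$ and $qJ\ge h^2$. There are $J$ rooms, and one tree for each array $\omega\in[J]^{h\times b}$. The initial state is the root of a uniformly random tree. The agent chooses a row of $\omega$ and enters the room named by a uniformly random entry of that row. For large $m$, we have $Jm\le n\le2Jm$.

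A *routing* $\pi$ assigns a distribution $\pi(\cdot|\omega)$ on rows to each array. Let $u^\pi_i$ be $J$ times the probability of entering room $i$. It is linear in $\pi$, has average $1$ over rooms, and lies in $[0,h]$.

Given a policy with routing $\pi$, let $y_{ij}$ be $u_i^\pi$ times the difference of the two action probabilities at state $j$ of room $i$. The two occupancies at that state are $\gamma^{H-1}(u^\pi_i\pm y_{ij})/(2Jm)$. Thus $\Phi$ is affinely isomorphic to
$$\{(\pi,y):|y_{ij}|\le u_i^\pi\ \ \forall i,j\}.$$
We work in these coordinates, with center $(\pi_0,0)$, where $\pi_0$ is the uniform routing.

In Steps 1–3, fix a deterministic routing $\pi$. Write $u=u^\pi$ and $v_i=\min\{u_i,b\}$. Ratios $u_i/v_i$ are taken only where $u_i>0$, and are at most $h/b$.

**Step 1: little mass can be concentrated.** Let $I=\{i:u_i\ge4\}$ and $p=|I|/J$. Let $\alpha\ge4p$ be the probability of entering a room of $I$. The number $X_a$ of entries of row $a$ that lie in $I$ is binomial with parameters $(b,p)$. Hence
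$$b\alpha\le\mathbb E\max_aX_a\le\log\sum_a\mathbb E\,e^{X_a}\le\log h+2bp\le\log h+b\alpha/2 .$$
So $\alpha\le2(\log h)/b$. Splitting the rooms according to whether $u_i\le b$,
$$\frac1J\sum_i\frac{u_i^2}{v_i}\le1+\frac hb\,\alpha\le3. \tag{6}$$

**Step 2: a random set of target rooms.** Let $T$ contain each room $i$ independently with probability $qv_i$. Call $T$ *good* if
$$|T|\le5qJ\qquad\text{and}\qquad\sum_{i\in T}(u_i/v_i)^2\le13qJ .$$
By $\sum_iv_i\le J$ and (6), the two quantities have means at most $qJ$ and $3qJ$. A single room contributes at most $h^2\le qJ$ to either. Conditionally on $i\in T$, Markov's inequality for the contributions of the other rooms shows that each condition fails with probability at most $1/4$. Therefore
$$p_i:=\Pr(i\in T,\ T\text{ good})\ge qv_i/2. \tag{7}$$

**Step 3: routing to the targets.** Flag a row if it contains an element of $T$ and the values of $v$ at its entries sum to at most $3b$. Let $\pi_T$ choose uniformly among the flagged rows, or among all rows if none is flagged. A fixed row is flagged with probability at most $3bq=3/h$, so
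$$\mathbb E_T\,\pi_T(a|\omega)\le4/h\qquad\forall a,\omega. \tag{8}$$

Now fix a good $T$ and $i\in T$, and condition on a specified entry of $\omega$ being $i$. By Markov's inequality, the other entries of its row have total $v$-value at most $2b$ with probability at least $1/2$. In that case the row is flagged. The number $X$ of other flagged rows is independent of this event and has mean at most $hb|T|/J\le5$. The row is thus chosen with probability at least $\frac12\mathbb E\frac1{1+X}\ge\frac1{12}$. Summing over the $hb$ entries, each with weight $1/(bJ)$, gives
$$u_i^{\pi_T}\ge h/12\qquad(T\text{ good},\ i\in T). \tag{9}$$

**Step 4: the demonstrators.** Apply Lemma 3.5 to the whole space $\mathbb R^{Jm}$. For large $m$, it gives a set $\mathcal W\subseteq[-1,1]^{Jm}$ of $\lceil(Jm)^{3/2}\rceil$ points whose hull contains every $w$ with
$$\|w\|_\infty\le1/4,\qquad\|w\|_2\le\sqrt{\log(Jm)}/12 .$$
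Take as demonstrators all the points
$$(\pi,0)\qquad\text{and}\qquad\big(\pi_T,\ (u^{\pi_T}_iw_{ij})_{ij}\big),$$
where $\pi$ ranges over deterministic routings, $T\subseteq[J]$, and $w\in\mathcal W$. Their number is $O_h(m^{3/2})$, which is at most $n^2$ for large $m$.

**Step 5: the containment.** Set $\rho=c\sqrt{h\log(Jm)/(bJm)}$. It suffices to check (1) at a vertex $(\pi,y)$ of $\Phi$, where $\pi$ is deterministic. Using Steps 1–3 for this $\pi$, define
$$w^T_{ij}=-\frac{8\rho\,y_{ij}}{p_i\,u_i^{\pi_T}}\qquad\text{if $T$ is good and }i\in T,$$
and $w^T_{ij}=0$ otherwise. By (7) and (9), the nonzero entries satisfy $|w^T_{ij}|\le192\rho b\,u_i/v_i$. Hence
$$\|w^T\|_\infty\le192\rho h,\qquad\|w^T\|_2^2\le13\cdot192^2\rho^2\,\frac bh\,Jm .$$
For a small absolute constant $c$ and large $m$, this gives $w^T\in\operatorname{conv}\mathcal W$. Averaging the corresponding points of $Q$ over $T$ shows that $(\mathbb E_T\pi_T,\,-8\rho y)\in Q$.

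For large $m$ we also have $\rho\le1/(2h)$. By (8),
$$\pi'=\tfrac87\Big(\pi_0-\rho(\pi-\pi_0)-\tfrac18\mathbb E_T\pi_T\Big)$$
is nonnegative, and it sums to one for each $\omega$. It is therefore a routing, and $(\pi',0)\in Q$. Finally,
$$\big(\pi_0-\rho(\pi-\pi_0),\,-\rho y\big)=\tfrac18(\mathbb E_T\pi_T,\,-8\rho y)+\tfrac78(\pi',0)\in Q .$$
Thus $\rho_{n^2}\ge\rho$. Since $\sqrt{h/b}\ge c(h/\log h)^{1/4}$, part (b) follows. ∎

## G Proof of Proposition 4.2

Fix $x\in\Phi$ and put $\delta=\sqrt{2\log(4K)/N}$. Choose $\sigma:S\to A$ uniformly at random, and let $X_d=\sum_sd(s,\sigma(s))$. For each $d\in\Phi$, this is a sum of independent nonnegative terms. Its mean is $1/|A|$, and the second moments of its terms sum to at most $1/N$.

The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and Chernoff's method give
$$\Pr(X_{d^k}<1/|A|-\delta)\le e^{-N\delta^2/2}=\frac1{4K}.$$
Chebyshev's inequality gives $\Pr(X_x>1/|A|+\delta)\le1/(N\delta^2)<1/2$. Fix a map $\sigma$ that avoids all of these events.

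Let $\beta=\epsilon/(1-1/|A|+\delta)$, so that $\beta\le2\epsilon\le1/|S|$. The reward
$$r(s,a)=\beta\,\mathbf 1\{a=\sigma(s)\}+\frac{1-\beta|S|}{N}$$
lies in $\Delta(S\times A)$ and satisfies $\operatorname{SubOpt}(r,d)=\beta(1-X_d)$. Hence $r\in\mathcal R(\mathcal D)$, and
$$\operatorname{SubOpt}(r,x)\ge\epsilon\,\frac{1-1/|A|-\delta}{1-1/|A|+\delta}\ge\epsilon(1-4\delta).$$
Since $x$ was arbitrary, the proposition follows. ∎
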